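\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\AGM}{AGM}
\newcommand{\HH}{\mathbb H}

\begin{document}

\title[Exact Bahadur efficiency at a fixed radius]{Exact Bahadur efficiency at a fixed radius for one-step estimators of the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akaoka, Okamura and Otobe showed that one-step estimators of the location and scale of the Cauchy distribution attain Bahadur's bound in the limit as the error radius tends to zero. We remove this limit. Those estimators miss the bound at every small radius, by a fourth-order term which we compute, and a closed-form modification attains it exactly. When the radius is $\delta$ times the scale, we find the best exponential rate for every $\delta>0$. Bahadur's bound is attainable at all parameters if and only if $\delta\le\delta_*\approx113.9$, where $\delta_*$ is defined through the arithmetic-geometric mean. We also find the best rate for the circular Cauchy distribution.
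\end{abstract}

\maketitle

\section{Introduction}

An estimator of the location $\mu$ and the scale $\sigma$ of the Cauchy distribution can be judged by how fast the probability of an error larger than $\epsilon$ decays. For consistent estimators the exponential rate is at most Bahadur's bound \cite{BGZ}. Large deviations of the maximum likelihood estimator (MLE) are studied in \cite{Fu, Arcones}, and for the Cauchy distribution and its relatives in \cite{BaiFu, Akahira, Okamura}. Optimality at a fixed radius $\epsilon$ is studied in \cite{Sievers, KK, PS}. Kester and Kallenberg \cite{KK} showed that the MLE attains the bound in exponential families with a convex parameter space, and that without convexity there is in general no optimal estimator.

Akaoka, Okamura and Otobe \cite{AOO} treated the case that both $\mu$ and $\sigma$ are unknown. Their main theorem says that, for the one-step estimator of a quasi-arithmetic mean, the ratio of the rate to the bound tends to one as $\epsilon\to+0$. The later result of Okamura \cite{Okamura}, on the location of the Pearson Type VII distribution, is also a limit as $\epsilon\to+0$. To our knowledge, it has been open whether the bound for $(\mu,\sigma)$ can be attained at any positive radius.

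We show that it can, although the Cauchy family is not exponential. At small radii it suffices to replace the score in the one-step estimator by a logarithm. Our main theorem covers all radii $\epsilon=\delta\sigma$. The best rate is the smaller of Bahadur's bound and the logarithm of the arithmetic-geometric mean of $1$ and $\sqrt{1+\delta^2}$. It is attained by an estimator which almost surely equals the one-step estimator for all large samples. The proof rests on a sharp covering property of Kullback--Leibler neighborhoods, which we derive from Jack's lemma \cite{Jack} and Littlewood's subordination argument.

Section 2 gives the exact rate of the MLE. Section 3 deals with closed-form one-step estimators, and Section 4 contains the main theorem. Section 5 treats the circular Cauchy distribution. All proofs are collected in Section 6, and the threshold is evaluated in the Appendix.

\subsection{Framework}

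Let $\HH$ be the upper half-plane, $\mathbb D$ the unit disc, and $U$ the uniform distribution on $\partial\mathbb D$. For $\theta=\mu+\sigma i\in\HH$, let $P_\theta$ be the distribution with density $p_\theta(x)=\sigma/(\pi|x-\theta|^2)$. We use the same symbol for a distribution and for the law of an i.i.d.\ sample $(X_j)_j$ from it. An estimator is a sequence of complex-valued Borel functions $T_n=T_n(X_1,\dots,X_n)$. Put
\[ h(x,t):=\frac{x-t}{x-\overline t},\qquad \rho(\theta,t):=|h(\theta,t)|,\qquad t\in\HH. \]
Then $\rho$ is the pseudo-hyperbolic distance. By \cite{CN}, the Kullback--Leibler divergence is
\begin{equation}\label{KL}
K(P_t|P_\theta)=\log\left(1+\frac{|t-\theta|^2}{4\sigma\im t}\right)=-\log\left(1-\rho(\theta,t)^2\right).
\end{equation}
Bahadur's bound is $b(\epsilon,\theta):=\inf\{K(P_t|P_\theta):|t-\theta|>\epsilon\}$. It equals $K(P_{\theta+i\epsilon}|P_\theta)$, that is,
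\begin{equation}\label{b}
b(\epsilon,\theta)=B\left(\frac\epsilon\sigma\right)=-\log(1-r^2),\quad
B(\delta):=\log\frac{(2+\delta)^2}{4(1+\delta)},\quad r:=\frac{\epsilon}{2\sigma+\epsilon}.
\end{equation}
By \cite{BGZ}, or by Lemma \ref{change} below, every consistent estimator satisfies
\begin{equation}\label{Bahadur}
\liminf_{n\to\infty}\frac1n\log P_\theta(|T_n-\theta|>\epsilon)\ge-b(\epsilon,\theta).
\end{equation}

Let $f$ be a generator as in \cite[Section 1.1]{AOO}, for example $f(x)=\log x$ or $f(x)=1/(x+i)$. We use the following properties: $f$ is injective, it is holomorphic on $\HH$, and for every $\theta\in\HH$ and some $\lambda>0$,
\begin{equation}\label{generator}
E_\theta[f(X_1)]=f(\theta),\qquad E_\theta\left[e^{\lambda|f(X_1)|}\right]<\infty .
\end{equation}
The quasi-arithmetic mean and its one-step estimator are
\[ Y_n:=f^{-1}\Bigl(\frac1n\sum_{j=1}^nf(X_j)\Bigr),\qquad
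Z_n:=Y_n+\frac{2i\im Y_n}{n}\sum_{j=1}^nh(X_j,Y_n). \]
Here and below, the correction to $Y_n$ is taken to be zero if $Y_n$ is real.

\section{Large deviations for the maximum likelihood estimator}

Let $\hat\theta_n$ be the MLE, which almost surely exists and is unique for $n\ge3$ by \cite{Copas}. In \cite[Section 3]{AOO} it is asked whether $\hat\theta_n$ gives equality in \eqref{Bahadur}. It never does. For $0<r<1$, let
\begin{equation}\label{I}
I(r):=-\log\min_{\lambda\in\mathbb R}\int e^{-\lambda\re z}\frac{1-r^2}{|1-rz|^2}\,U(dz).
\end{equation}

\begin{Thm}[Exact rate of the MLE]\label{MLE}
For all $\theta\in\HH$ and $\epsilon>0$, with $r$ as in \eqref{b},
\[ \lim_{n\to\infty}\frac1n\log P_\theta(|\hat\theta_n-\theta|>\epsilon)=-I(r)>-b(\epsilon,\theta). \]
\end{Thm}

This is the value predicted by the rate function conjectured in \cite[Section 3]{AOO} on the basis of \cite{Arcones}. The proof uses the known geodesic concavity of the log-likelihood; see \cite{AMR}.

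\section{Exact Bahadur efficiency of a modified one-step estimator}

The main theorem of \cite{AOO}, Theorem 4.1 there, is
\begin{equation}\label{old}
\limsup_{\epsilon\to+0}\limsup_{n\to\infty}\frac{\log P_\theta(|Z_n-\theta|>\epsilon)}{n\,b(\epsilon,\theta)}\le-1 .
\end{equation}
The next theorem implies \eqref{old}, and shows that the outer limit cannot be dropped for $Z_n$ itself.

\begin{Thm}[Deficiency of the one-step estimator]\label{deficiency}
As $\epsilon\to+0$, uniformly for $\theta$ in compact subsets of $\HH$,
\[ \limsup_{n\to\infty}\frac1n\log P_\theta(|Z_n-\theta|>\epsilon)=-b(\epsilon,\theta)+\frac{\epsilon^4}{64\sigma^4}+O(\epsilon^5). \]
The same holds with $\liminf$ in place of $\limsup$.
\end{Thm}

Expansions of this kind for the MLE of a real parameter are due to Fu \cite{Fu}.

We now remove the deficiency. Put $a_\epsilon(y):=\epsilon/\max\{2\im y-\epsilon,\,2\epsilon\}$, which lies in $(0,1/2]$. Using the principal logarithm, define
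\[ Z_n^\epsilon:=Y_n+\frac{2i\im Y_n}{n\,a_\epsilon(Y_n)}\sum_{j=1}^n\log\bigl(1+a_\epsilon(Y_n)\,h(X_j,Y_n)\bigr). \]

\begin{Thm}[Exact Bahadur efficiency in closed form]\label{closed}
For every $\epsilon>0$, $Z_n^\epsilon$ is strongly consistent. For every compact $\Theta\subset\HH$ there is $\epsilon_0>0$ such that
\[ \lim_{n\to\infty}\frac{\log P_\theta(|Z_n^\epsilon-\theta|>\epsilon)}{n\,b(\epsilon,\theta)}=-1,\qquad\theta\in\Theta,\ \ 0<\epsilon\le\epsilon_0 . \]
\end{Thm}

When $\im Y_n\ge3\epsilon/2$, the real part of the new summand is an affine function of the log-likelihood ratio of $Y_n$ to $Y_n-i\epsilon$. In location problems, the idea of replacing the score by a likelihood ratio tuned to $\epsilon$ is found in \cite{Sievers, KK}.

It is known that outside exponential families one cannot expect equality in \eqref{Bahadur} for all $\theta$ and $\epsilon$ at once; see \cite{KK, Hayashi}. The following quantitative form shows that the tuning to $\epsilon$ is unavoidable here.

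\begin{Prop}\label{tuning}
Fix $\epsilon>0$. Suppose that $n^{-1}\log P_t(|T_n-t|>\epsilon)\to-b(\epsilon,t)$ for all $t$ in a neighborhood of $\theta$. Then, with $\gamma:=\theta+i\epsilon$ and $r$ as in \eqref{b},
\[ \liminf_{\eta\to+0}\liminf_{n\to\infty}\frac{\log P_\gamma(|T_n-\gamma|>\eta)}{n\,b(\eta,\gamma)}\ge-\frac1{1+r^2/4}>-1 . \]
\end{Prop}

\section{The best rate at every radius}

Since $b(\epsilon,\theta)$ depends only on $\epsilon/\sigma$, we first measure the error in units of the unknown scale. Let $\AGM$ denote the arithmetic-geometric mean, and put
\[ A(\delta):=\log\AGM\bigl(1,\sqrt{1+\delta^2}\bigr). \]

\begin{Lem}\label{threshold}
The equation $A(\delta)=B(\delta)$ has exactly one positive root $\delta_*$. We have $A>B$ on $(0,\delta_*)$ and $A<B$ on $(\delta_*,\infty)$.
\end{Lem}

The Appendix shows that $113<\delta_*<114$. We can now state the main theorem.

\begin{Thm}[Best rate and sharp threshold]\label{main}
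Let $\delta>0$.

(i) There is an estimator $(T_n)_n$ such that, for every $\theta\in\HH$, we have $T_n=Z_n$ for all large $n$, $P_\theta$-almost surely, and
\[ \limsup_{n\to\infty}\frac1n\log P_\theta(|T_n-\theta|>\delta\sigma)\le-\min\{A(\delta),B(\delta)\}. \]

(ii) For every estimator $(T_n)_n$ and every $\sigma>0$,
\[ \sup_{\theta:\,\im\theta=\sigma}\ \limsup_{n\to\infty}\frac1n\log P_\theta(|T_n-\theta|>\delta\sigma)\ge-A(\delta). \]

(iii) An estimator satisfying
\[ \lim_{n\to\infty}\frac{\log P_\theta(|T_n-\theta|>\delta\sigma)}{n\,b(\delta\sigma,\theta)}=-1\quad\text{for every }\theta\in\HH \]
exists if and only if $\delta\le\delta_*$.
\end{Thm}

By (ii) and \eqref{Bahadur}, no consistent estimator allows a larger constant than $\min\{A(\delta),B(\delta)\}$ in (i). The estimator in (i) is the projection of $Z_n$ onto an intersection of discs computed from a histogram. It is strongly consistent and has the same efficient limit distribution as $Z_n$, but it is not in closed form.

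Part (ii) is a two-point testing bound in the manner of Chernoff \cite{Chernoff} and Sievers \cite{Sievers}. Indeed $A(\delta)$ is the Bhattacharyya divergence between $P_{-\delta+i}$ and $P_{\delta+i}$, which Nielsen and Okamura \cite{NO} studied through elliptic integrals. Puhalskii and Spokoiny \cite{PS} give a general theory of minimax large deviation bounds. The main new point here is that the two-point bound is exact in this two-dimensional problem. This is not automatic, since discs which meet pairwise need not have a common point.

The same construction works for a radius which does not depend on $\sigma$.

\begin{Thm}[Constant radius]\label{absolute}
Let $\epsilon>0$. Let $\Theta$ be either the half-plane $\{\theta:\epsilon\le4\sigma\}$, or a strip $\{\theta:\sigma_0\le\sigma\le\sigma_1\}$ with $B(\epsilon/\sigma_0)\le A(\epsilon/\sigma_1)$. Then there is an estimator $(T_n)_n$, almost surely equal to $Z_n$ for all large $n$ under every $P_\theta$, such that
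\[ \lim_{n\to\infty}\frac{\log P_\theta(|T_n-\theta|>\epsilon)}{n\,b(\epsilon,\theta)}=-1,\qquad\theta\in\Theta . \]
\end{Thm}

\begin{Rem}
The threshold is again $\delta_*$, in the following sense. If $\epsilon<\delta_*s$, the bound is attainable on a strip around the line $\{\sigma=s\}$. If $\epsilon>\delta_*s$, it is not attainable even on that line, by Theorem \ref{main} (ii). For half-planes $\{\epsilon\le c\sigma\}$, the best constant $c$ lies in $[4,\delta_*]$, and we have not determined it.
\end{Rem}

\section{The best rate for the circular Cauchy distribution}

For $w\in\mathbb D$, let $P_w^{\rm cc}$ have density $(1-|w|^2)/|1-\overline wz|^2$ with respect to $U$. The map $h(\cdot,i)$ carries $P_\theta$ to $P^{\rm cc}_{h(\theta,i)}$; see \cite{McCullagh}. For $0<s<1$, put
\[ A^{\rm cc}(s):=A\left(\frac{2s}{1-s^2}\right)=-\log(1-s^2)+\log\AGM(1-s^2,1+s^2). \]
The last term is negative, so $A^{\rm cc}(s)<-\log(1-s^2)$. Bahadur's bound for this family is $\widetilde b(\epsilon,w):=\inf\{K(P_{w'}^{\rm cc}|P_w^{\rm cc}):|w'-w|>\epsilon\}$.

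\begin{Thm}\label{circular}
(i) For $0<s<1$ there is a strongly consistent $\mathbb D$-valued estimator $(W_n)_n$ such that
\[ \limsup_{n\to\infty}\frac1n\log P_w^{\rm cc}\left(\left|\frac{W_n-w}{1-\overline wW_n}\right|>s\right)\le-A^{\rm cc}(s),\qquad w\in\mathbb D . \]
No estimator satisfies this with a larger constant in place of $A^{\rm cc}(s)$.

(ii) Let $0<\epsilon<1$. No estimator satisfies $n^{-1}\log P_w^{\rm cc}(|W_n-w|>\epsilon)\to-\widetilde b(\epsilon,w)$ for all $w\in\mathbb D$.
\end{Thm}

Thus, in contrast with \eqref{old}, the limit $\epsilon\to+0$ in \cite[Theorem 5.2]{AOO} cannot be removed by changing the estimator.

\section{Proofs}

Let $\mathcal P$ be the weakly compact space of probability measures on the circle $\mathbb R\cup\{\infty\}$. Let $L_n\in\mathcal P$ be the empirical measure, and put $m_k(Q,t):=\int h(x,t)^k\,Q(dx)$. Under $P_t$, the variable $h(X_1,t)$ has law $U$. A direct computation gives
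\begin{equation}\label{ratio}
\frac{p_\theta(x)}{p_t(x)}=\frac{1-|w|^2}{|1-\overline w\,h(x,t)|^2},\qquad w=h(\theta,t).
\end{equation}
Hence $m_k(P_\theta,t)=w^k$, and
\begin{equation}\label{series}
\int\log\frac{p_t}{p_\theta}\,dQ=K(P_t|P_\theta)-2\re\sum_{k\ge1}\frac{\overline w^{\,k}}{k}\,m_k(Q,t).
\end{equation}
The left side is $K(Q|P_\theta)-K(Q|P_t)$ whenever one of these is finite. We also use the Donsker--Varadhan formula
\begin{equation}\label{DV}
K(Q|P)=\sup_\phi\Bigl\{\int\phi\,dQ-\log\int e^\phi\,dP\Bigr\},
\end{equation}
where $\phi$ runs over the real continuous functions on $\mathbb R\cup\{\infty\}$. Take $\phi=2\re(\overline c\,h(\cdot,t)^k)$ with $c=m_k(Q,t)$. Since $\int e^\phi dP_t=\sum_j|c|^{2j}/j!^2\le e^{|c|^2}$, we get
\begin{equation}\label{moment}
|m_k(Q,t)|^2\le K(Q|P_t),\qquad k\ge1 .
\end{equation}
All our lower bounds come from the following standard fact.

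\begin{Lem}\label{change}
Let $K(Q|P)<\infty$, and let $E_n$ be events determined by $X_1,\dots,X_n$. If $Q(E_n)\ge1/2$ along a subsequence, then $\liminf n^{-1}\log P(E_n)\ge-K(Q|P)$ along that subsequence.
\end{Lem}

\begin{proof}
Let $s>K(Q|P)$. By the law of large numbers, $\prod_{j\le n}(dQ/dP)(X_j)\le e^{ns}$ with $Q$-probability tending to one. Hence $P(E_n)\ge e^{-ns}(Q(E_n)-o(1))$.
\end{proof}

\subsection{Proof of the assertion in Section 2}

\begin{proof}[Proof of Theorem \ref{MLE}]
A hyperbolic geodesic $(t_s)_s$ through $t$ is given by $h(t_s,t)=\omega\tanh(s/2)$ with $|\omega|=1$. By \eqref{ratio},
\[ \log\frac{p_{t_s}(x)}{p_t(x)}=-\log\bigl(\cosh s-\re(\overline\omega h(x,t))\sinh s\bigr). \]
This is concave in $s$, and strictly concave unless $h(x,t)=\pm\omega$.

Suppose that $|\hat\theta_n-\theta|>\epsilon$. By \eqref{KL} and \eqref{b}, the geodesic segment from $\theta$ to $\hat\theta_n$ contains a point $t$ with $\rho(\theta,t)=r$. By concavity, the derivative of the log-likelihood at $t$ towards $\theta$ is not positive. So $L_n$ lies in the closed set
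\[ F:=\bigl\{Q\in\mathcal P:\re\bigl(\overline{h(\theta,t)}\,m_1(Q,t)\bigr)\le0\text{ for some $t$ with }\rho(\theta,t)=r\bigr\}. \]
The minimizer $\lambda$ in \eqref{I} is positive, because the Poisson kernel there has mean $r>0$. For $Q\in F$, apply \eqref{DV} with $\phi=-\lambda r^{-1}\re(\overline{h(\theta,t)}\,h(\cdot,t))$. This gives $K(Q|P_\theta)\ge I(r)$, and Sanov's theorem yields the upper bound.

Let $\gamma:=\theta+i\epsilon$, so that $h(\theta,\gamma)=-r$. Let $R$ be the probability measure proportional to $e^{\lambda\re h(x,\gamma)}P_\theta(dx)$. By the choice of $\lambda$ and by symmetry, $m_1(R,\gamma)=0$. It follows that
\[ K(R|P_\theta)=I(r),\qquad K(P_\gamma|R)=b(\epsilon,\theta)-I(r). \]
Since $\log|1+rz|$ is not an affine function of $\re z$ on $\partial\mathbb D$, we have $R\ne P_\gamma$. Hence $I(r)<b(\epsilon,\theta)$.

The function $t\mapsto\int\log(p_t/p_\gamma)\,dR$ is strictly concave along geodesics, and $\gamma$ is a critical point. Its empirical version converges to it locally uniformly, $R$-almost surely. By concavity, $\hat\theta_n\to\gamma$, $R$-almost surely. Use this with $\epsilon'>\epsilon$ in place of $\epsilon$, apply Lemma \ref{change}, and let $\epsilon'\downarrow\epsilon$. Since $I$ is continuous, we obtain the lower bound.
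\end{proof}

\subsection{Proofs of the assertions in Section 3}

Fix a compact set $\Theta\subset\HH$. Let $V$ be the union of the discs $\{y:|y-\theta|\le\sigma/2\}$ over $\theta\in\Theta$. In this subsection $c$ and $C$ are positive constants which depend only on $f$ and $\Theta$ and may change from line to line.

For $|a|\le1/2$, let $g_a(z):=a^{-1}\log(1+az)$, with $g_0(z):=z$. Put
\begin{gather*}
G_a(Q,t):=\int g_a(h(x,t))\,Q(dx)=\sum_{k\ge1}\frac{(-a)^{k-1}}k\,m_k(Q,t),\\
\zeta_a(Q,y):=y+2i\im(y)\,G_a(Q,y).
\end{gather*}
The map $\zeta$ is jointly continuous, and $\zeta_a(P_\theta,\theta)=\theta$. Moreover $Z_n=\zeta_0(L_n,Y_n)$ and $Z_n^\epsilon=\zeta_{a_\epsilon(Y_n)}(L_n,Y_n)$. Thus both estimators are strongly consistent.

Since $f$ may have only some exponential moments, we treat $(L_n,Y_n)$ as a pair. With $\phi$ as in \eqref{DV} and $\lambda\in\mathbb C$, let
\[ J_t(Q,y):=\sup_{\phi,\lambda}\Bigl\{\int\phi\,dQ+\re(\overline\lambda f(y))-\log E_t\bigl[e^{\phi(X_1)+\re(\overline\lambda f(X_1))}\bigr]\Bigr\}. \]
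In any Hausdorff topological vector space, the large deviation upper bound holds on compact sets, with the Legendre transform of the logarithmic moment generating function as the rate \cite[Theorem 4.5.3]{DZ}. Applied to $(L_n,f(Y_n))$, it gives
\begin{equation}\label{upper}
\limsup_{n\to\infty}\frac1n\log P_\theta((L_n,Y_n)\in F)\le-\inf_FJ_\theta
\end{equation}
for every closed $F\subset\mathcal P\times V$. Replacing $\phi$ by $\phi+\log(p_t/p_\theta)$ shows that
\begin{equation}\label{base}
J_\theta(Q,y)=J_t(Q,y)+\int\log\frac{p_t}{p_\theta}\,dQ .
\end{equation}

\begin{Lem}\label{local}
Let $\theta\in\Theta$, $t,y\in V$, $Q\in\mathcal P$ and $0\le a\le1/2$. Write $\|\cdot\|$ for the total variation norm.

(i) $P_\theta(|Y_n-\theta|>\sigma/2)\le Ce^{-cn}$.

(ii) $|m_k(Q,t)|^2\le J_t(Q,y)$ for all $k\ge1$, and $|y-t|^2+\|Q-P_t\|^2\le CJ_t(Q,y)$.

(iii) $|\zeta_a(Q,y)-t-2i\im(y)\,G_a(Q,t)|\le C\bigl(|y-t|^2+\|Q-P_t\|^2\bigr)$.
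\end{Lem}

\begin{proof}
The ratios $p_t/p_i$ are bounded uniformly for $t\in V$. So \eqref{generator} gives
\[ \log E_t\bigl[e^{\re(\overline\lambda(f(X_1)-f(t)))}\bigr]\le C|\lambda|^2,\qquad|\lambda|\le c . \]
By Koebe's theorem, the image of $\{y:|y-\theta|<\sigma/2\}$ under $f$ contains a disc of radius $c$ about $f(\theta)$. Chernoff's inequality now gives (i).

Taking $\lambda=0$ in $J_t$ gives $J_t(Q,y)\ge K(Q|P_t)$. Taking $\phi=0$ and $\lambda$ a small multiple of $f(y)-f(t)$ gives $J_t(Q,y)\ge c|f(y)-f(t)|^2\ge c|y-t|^2$. With \eqref{moment} and Pinsker's inequality, this proves (ii).

Finally, since $m_k(P_t,y)=h(t,y)^k$,
\[ G_a(Q,y)-G_a(Q,t)=g_a(h(t,y))+\int\bigl\{g_a(h(x,y))-g_a(h(x,t))\bigr\}\,(Q-P_t)(dx). \]
The integrand is bounded by $C|y-t|$, and $2i\im(y)\,g_a(h(t,y))=t-y+O(|t-y|^2)$. This proves (iii).
\end{proof}

\begin{proof}[Proofs of Theorems \ref{deficiency} and \ref{closed}]
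Let $\theta\in\Theta$, let $\epsilon$ be small, and write $b=b(\epsilon,\theta)$. Set $a=0$ for $Z_n$ and $a=a_\epsilon(y)$ for $Z_n^\epsilon$. Consider a pair $(Q,y)$ such that
\[ |y-\theta|\le\sigma/2,\qquad|\gamma-\theta|\ge\epsilon,\qquad\text{where }\gamma:=\zeta_a(Q,y). \]
These pairs form a closed set. By \eqref{upper} and Lemma \ref{local} (i), the upper bounds follow once we bound $J_\theta(Q,y)$ from below. We may assume that $J_\theta(Q,y)\le b\le C\epsilon^2$.

\emph{Step 1: a common estimate.} Lemma \ref{local} with $t=\theta$ gives $|\gamma-\theta|\le C\epsilon$. So $\gamma\in V$, and $w:=h(\theta,\gamma)$ satisfies $r\le|w|\le C\epsilon$. Also $a\le C\epsilon$. Put $\kappa:=J_\gamma(Q,y)$. Lemma \ref{local} with $t=\gamma$ gives $|G_a(Q,\gamma)|\le C\kappa$, and comparing the two series term by term gives
\[ |G_{-\overline w}(Q,\gamma)-G_a(Q,\gamma)|\le\bigl(\tfrac12+C\epsilon\bigr)|w+a|\sqrt\kappa . \]
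For $t=\gamma$, the sum in \eqref{series} is $\overline w\,G_{-\overline w}(Q,\gamma)$. By \eqref{base},
\begin{equation}\label{key}
J_\theta(Q,y)\ge K(P_\gamma|P_\theta)+(1-C\epsilon)\kappa-(1+C\epsilon)|w||w+a|\sqrt\kappa .
\end{equation}

\emph{Step 2: the estimator $Z_n^\epsilon$.} Let $\Delta:=|\gamma-\theta-i\epsilon|$. The function $a_\epsilon$ was chosen so that
\[ a_\epsilon(\theta+i\epsilon)=r=-h(\theta,\theta+i\epsilon). \]
Both $a_\epsilon$ and $h(\theta,\cdot)$ are $C$-Lipschitz on $V$, and $|y-\gamma|\le C\sqrt\kappa$. Hence $|w+a|\le C(\Delta+\sqrt\kappa)$, and \eqref{key} gives
\[ J_\theta(Q,y)\ge K(P_\gamma|P_\theta)+\frac\kappa2-C\epsilon\Delta\sqrt\kappa\ge K(P_\gamma|P_\theta)-C\epsilon^2\Delta^2 . \]
Write $\gamma=\theta+ise^{i\varphi}$ with $\epsilon\le s\le C\epsilon$. Then $\Delta^2=(s-\epsilon)^2+2s\epsilon(1-\cos\varphi)$. By \eqref{KL},
\begin{align*}
4\sigma\bigl(e^{K(P_\gamma|P_\theta)}-e^b\bigr)
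&=\frac{s^3(1-\cos\varphi)}{(\sigma+s\cos\varphi)(\sigma+s)}+\frac{s^2}{\sigma+s}-\frac{\epsilon^2}{\sigma+\epsilon}\\
&\ge c\bigl(s^3(1-\cos\varphi)+\epsilon(s-\epsilon)\bigr)\ge c\epsilon\Delta^2 .
\end{align*}
Therefore $J_\theta(Q,y)\ge b+(c\epsilon-C\epsilon^2)\Delta^2\ge b$. Together with \eqref{Bahadur}, this proves Theorem \ref{closed}.

\emph{Step 3: the estimator $Z_n$.} Put $a=0$ in \eqref{key} and minimize over $\kappa$. Since $r\le|w|\le C\epsilon$,
\[ J_\theta(Q,y)\ge-\log(1-|w|^2)-\frac{|w|^4}4-C\epsilon^5\ge b-\frac{r^4}4-C\epsilon^5 . \]
As $r^4/4=\epsilon^4/(64\sigma^4)+O(\epsilon^5)$, this gives the upper bound in Theorem \ref{deficiency}.

For the lower bound, let $t:=\theta+i(\epsilon+M\epsilon^4)$ with a constant $M$, and let
\[ Q(dx):=\bigl(1+r^2\re(h(x,t)^2)\bigr)P_t(dx). \]
Then $m_2(Q,t)=r^2/2$, the other $m_k(Q,t)$ vanish, and $K(Q|P_t)=r^4/4+O(r^6)$. By \eqref{series}, $K(Q|P_\theta)=b-r^4/4+O(\epsilon^5)$. Under $Q$, almost surely $Y_n\to y:=f^{-1}(\int f\,dQ)$ and $Z_n\to\zeta_0(Q,y)$. We have $|y-t|+\|Q-P_t\|\le C\epsilon^2$. So Lemma \ref{local} (iii) gives $|\zeta_0(Q,y)-t|\le C\epsilon^4$, where $C$ does not depend on $M$. If $M>C$, then $Q(|Z_n-\theta|>\epsilon)\to1$, and Lemma \ref{change} finishes the proof.
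\end{proof}

\begin{proof}[Proof of Proposition \ref{tuning}]
Let $q:=1+r^2/4$ and fix $M>1$. For small $\eta>0$, put $t:=\theta-i\eta$ and $s:=M\eta/(2q\im\gamma)$. Let $Q$ have density $1+s\re(rz^2-2z)$ with respect to $P_\gamma$, where $z=h(x,\gamma)$. Then $m_1(Q,\gamma)=-s$, $m_2(Q,\gamma)=rs/2$, and $K(Q|P_\gamma)=qs^2+O(s^3)$. Also
\[ K(P_\gamma|P_t)=b(\epsilon+\eta,t)=b(\epsilon,t)+\frac{r\eta}{\im\gamma}+O(\eta^2),\qquad h(t,\gamma)=-r+O(\eta). \]
So \eqref{series} gives
\[ K(Q|P_t)=b(\epsilon,t)+\frac{r\eta}{\im\gamma}-2rqs+O(\eta^2)<b(\epsilon,t). \]
By the hypothesis and Lemma \ref{change}, $Q(|T_n-t|\le\epsilon)\ge1/2$ for all large $n$. On this event $|T_n-\gamma|\ge\eta$. A second use of Lemma \ref{change} gives
\[ \liminf_{n\to\infty}\frac{\log P_\gamma(|T_n-\gamma|>\eta/M)}{n\,b(\eta/M,\gamma)}\ge-\frac{K(Q|P_\gamma)}{b(\eta/M,\gamma)}=-\frac{M^4}q+O(\eta). \]
Let $\eta\to+0$ and then $M\downarrow1$.
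\end{proof}

\subsection{Proofs of the assertions in Section 4}

\begin{proof}[Proof of Lemma \ref{threshold}]
The $\AGM$ is at least the geometric mean, so $A(\delta)\ge\frac14\log(1+\delta^2)$. For $0<\delta<3$,
\[ \frac{d}{d\delta}\,\frac{\log(1+\delta^2)}4=\frac{\delta}{2(1+\delta^2)}>\frac{\delta}{(1+\delta)(2+\delta)}=B'(\delta). \]
Hence $A>B$ on $(0,3]$. For $\delta\ge3$, use the variable $x=\sqrt{1+\delta^2}$. The function $e^A=\AGM(1,x)$ is concave, being a limit of compositions of concave increasing means, and it is $o(x)$ as $x\to\infty$. On the other hand,
\[ \frac{de^B}{dx}=\frac{(2+\delta)x}{4(1+\delta)^2},\qquad
\frac d{d\delta}\log\frac{de^B}{dx}=\frac{\delta-3}{(1+\delta)(2+\delta)(1+\delta^2)}\ge0 . \]
So $e^A-e^B$ is concave in $x$, positive at $\delta=3$, and negative for large $\delta$. It therefore has exactly one zero, where it changes sign.
\end{proof}

The next lemma reduces the construction of an estimator to a covering property. It inverts a divergence test in the manner of Hoeffding \cite{Hoeffding}.

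\begin{Lem}\label{construction}
Let $\Theta\subset\HH$. Let $D(\theta)\subset\mathbb C$, $\theta\in\Theta$, be closed discs, and let $\beta:\Theta\to(0,\infty)$ be bounded. Assume that:

(a) $K(P_t|P_\theta)\ge\beta(\theta)$ whenever $\theta\in\Theta$ and $t\in\HH\setminus D(\theta)$;

(b) for every $Q\in\mathcal P$, the discs $D(\theta)$ with $K(Q|P_\theta)<\beta(\theta)$ have a common point.

Then there is an estimator $(T_n)_n$, almost surely equal to $Z_n$ for all large $n$ under every $P_\theta$, $\theta\in\HH$, such that
\[ \limsup_{n\to\infty}\frac1n\log P_\theta(T_n\notin D(\theta))\le-\beta(\theta),\qquad\theta\in\Theta . \]
\end{Lem}

\begin{proof}
Divide $\mathbb R$ into $k=\lceil\sqrt n\,\rceil$ intervals $E_1,\dots,E_k$ of equal $P_i$-probability. Put
\[ Q_n:=\sum_{l=1}^kL_n(E_l)P_i(\,\cdot\mid E_l),\qquad
S_n:=\{t\in\Theta:K(Q_n|P_t)<\beta(t)-n^{-1/8}\}. \]
Let $T_n$ be the point of $\bigcap_{t\in S_n}D(t)$ nearest to $Z_n$, the intersection being $\mathbb C$ if $S_n$ is empty. This set is closed and convex, and it is nonempty by (b). Since $Q_n$ takes finitely many values, $T_n$ is measurable.

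Fix $\theta\in\HH$; constants may now depend on $\theta$. The map $h(\cdot,i)$ sends each $E_l$ to an arc of length $2\pi/k$. By \eqref{ratio}, $\log(p_\theta/p_i)$ varies by at most $C/k$ on $E_l$. Hence
\[ K(Q_n|P_\theta)\le\sum_lL_n(E_l)\log\frac{L_n(E_l)}{P_\theta(E_l)}+\frac Ck . \]
By the method of types \cite[Section 2.1]{DZ}, the sum is at least $s$ with probability at most $(n+1)^ke^{-ns}$. Thus, for $n\ge2$,
\begin{equation}\label{types}
P_\theta\bigl(K(Q_n|P_\theta)\ge s\bigr)\le\exp(-ns+C\sqrt n\log n).
\end{equation}
If $\theta\in\Theta$ and $T_n\notin D(\theta)$, then $\theta\notin S_n$. So \eqref{types} gives the asserted bound.

By \eqref{types} and the Borel--Cantelli lemma, $K(Q_n|P_\theta)=O(n^{-1/3})$ almost surely. The function $h(x,\cdot)$ is locally Lipschitz, uniformly in $x$. So the law of the iterated logarithm for $f(X_j)$ and $h(X_j,\theta)$ gives $Z_n-\theta=O(n^{-1/3})$ almost surely. By \eqref{series},
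\[ \kappa_n:=K(Q_n|P_{Z_n})=O(n^{-1/3}). \]
Let $n$ be large, and let $t\in\Theta$ satisfy $Z_n\notin D(t)$. We use \eqref{series}, \eqref{moment}, the inequality $-\log(1-\rho)\le1-\log(1-\rho^2)$, and (a). They give
\[ K(Q_n|P_t)\ge(1-2\sqrt{\kappa_n})K(P_{Z_n}|P_t)-2\sqrt{\kappa_n}\ge\beta(t)-2\sqrt{\kappa_n}\,(1+\sup\beta). \]
Since $\sqrt{\kappa_n}=o(n^{-1/8})$, no such $t$ belongs to $S_n$ when $n$ is large. Then $T_n=Z_n$.
\end{proof}

We turn to condition (b). By Gauss's integral for the $\AGM$,
\begin{equation}\label{Gauss}
\int\frac{1-s^2}{|1-s^2z^2|}\,U(dz)=\int\frac{1-s^2}{|1-s^2z|}\,U(dz)=\frac{1-s^2}{\AGM(1-s^2,1+s^2)}=e^{-A^{\rm cc}(s)} .
\end{equation}
For weights $\nu_j\ge0$ with sum one, let $R$ be the probability measure with density proportional to $\prod_jp_{\theta_j}^{\nu_j}$. Then
\begin{equation}\label{mixture}
\sum_j\nu_jK(Q|P_{\theta_j})=K(Q|R)-\log\int\prod_jp_{\theta_j}(x)^{\nu_j}\,dx .
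\end{equation}

The next inequality is an arc length estimate for convex conformal maps with vanishing second coefficient. The argument is classical in the theory of differential subordinations \cite{Jack, MM}, and we include it for completeness.

\begin{Lem}\label{subordination}
Let $\omega_1,\dots,\omega_l\in\partial\mathbb D$ and $\nu_j\ge0$ satisfy $\sum_j\nu_j=1$ and $\sum_j\nu_j\omega_j=0$. Then, for $0<s<1$,
\[ \int\prod_j|1-s\overline{\omega_j}z|^{-2\nu_j}\,U(dz)\le\int|1-s^2z|^{-1}\,U(dz). \]
\end{Lem}

\begin{proof}
Let $u(z):=1-\prod_j(1-\overline{\omega_j}z)^{2\nu_j}$ on $\mathbb D$. Then $u(0)=u'(0)=0$, $u$ omits the value $1$, and
\begin{equation}\label{convex}
\re\frac{zu'(z)}{1-u(z)}=2\sum_j\nu_j\re\frac{\overline{\omega_j}z}{1-\overline{\omega_j}z}>-1 .
\end{equation}
We claim that $|u|<1$. If not, take $z_0$ of least modulus with $|u(z_0)|=1$. By the Schwarz lemma, $|u(z)|\le|z/z_0|^2$ for $|z|\le|z_0|$, with equality at $z_0$. Differentiating along the circle and along the radius shows that $k:=z_0u'(z_0)/u(z_0)$ is real and $k\ge2$. The left side of \eqref{convex} at $z_0$ is then $-k/2\le-1$, a contradiction.

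Hence $|u(z)|\le|z|^2$ on $\mathbb D$. Let $H$ be the harmonic function on $\mathbb D$ with boundary values $|1-s^2z|^{-1}$. Since $|1-s^2z|^{-1}$ is subharmonic,
\[ |1-u(sz)|^{-1}\le H\bigl(u(sz)/s^2\bigr),\qquad|z|\le1 . \]
The right side is harmonic in $z$, so its mean under $U$ is $H(0)$. This is the assertion.
\end{proof}

\begin{Prop}[Covering property]\label{cover}
Let $Q\in\mathcal P$, $0<s<1$ and $\delta=2s/(1-s^2)$. Put $S:=\{\theta\in\HH:K(Q|P_\theta)<A(\delta)\}$. Then there are $t,t'\in\HH$ such that
\[ \rho(\theta,t)\le s\quad\text{and}\quad|t'-\theta|\le\delta\im\theta\qquad\text{for all }\theta\in S . \]
\end{Prop}

\begin{proof}
The sets $\{t:\rho(\theta,t)\le s\}$ are compact. To find $t$, it therefore suffices to treat finitely many points $\theta_j\in S$. Let $t$ minimize $\max_j\rho(\theta_j,t)$, and suppose that the minimum $s_1$ exceeds $s$. Put $w_j:=h(\theta_j,t)$.

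The origin lies in the convex hull of those $w_j$ with $|w_j|=s_1$. Otherwise there is $v\in\mathbb C$ with $\re(\overline vw_j)>0$ for all of them. Define $t_\eta$ by $h(t_\eta,t)=\eta v$. Then
\[ 1-\rho(\theta_j,t_\eta)^2=\frac{(1-|w_j|^2)(1-\eta^2|v|^2)}{|1-\eta\overline vw_j|^2}, \]
so $\max_j\rho(\theta_j,t_\eta)<s_1$ for small $\eta>0$, which is impossible.

Choose weights $\nu_j$ on these points with $\sum_j\nu_jw_j=0$. By \eqref{mixture}, \eqref{ratio}, Lemma \ref{subordination} and \eqref{Gauss},
\[ \sum_j\nu_jK(Q|P_{\theta_j})\ge-\log\int\frac{1-s_1^2}{\prod_j|1-\overline{w_j}z|^{2\nu_j}}\,U(dz)\ge A^{\rm cc}(s_1)>A(\delta). \]
This contradicts $\theta_j\in S$. So the required $t$ exists.

Write $t=\xi+iy\sqrt{1+\delta^2}$, and put $t':=\xi+iy$. By \eqref{KL}, the inequality $\rho(\theta,t)\le s$ reads $|\theta-t|^2\le2\sigma\im(t)(\sqrt{1+\delta^2}-1)$. Expanding the square turns this into
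\[ |\theta-t'|^2\le\delta^2(2\sigma y-y^2), \]
and the right side is at most $\delta^2\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Apply Lemma \ref{construction} with $\Theta=\HH$, $D(\theta)=\{t:|t-\theta|\le\delta\sigma\}$ and $\beta=\min\{A(\delta),B(\delta)\}$. Condition (a) follows from \eqref{b}, and (b) from Proposition \ref{cover}.

(ii) Let $\delta'=2s/(1-s^2)>\delta$ and $\theta_\pm:=\pm\delta'\sigma+\sigma i$. Let $R$ have density proportional to $\sqrt{p_{\theta_+}p_{\theta_-}}$. For $t=i|\theta_\pm|$ we have $h(\theta_\pm,t)=\mp is$. By symmetry, \eqref{mixture}, \eqref{ratio} and \eqref{Gauss},
\begin{equation}\label{twopoint}
K(R|P_{\theta_+})=K(R|P_{\theta_-})=A^{\rm cc}(s)=A(\delta').
\end{equation}
The closed discs of radius $\delta\sigma$ about $\theta_\pm$ are disjoint. So, for one of the signs, $R(|T_n-\theta_\pm|>\delta\sigma)\ge1/2$ for infinitely many $n$. Apply Lemma \ref{change} and let $\delta'\downarrow\delta$.

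(iii) If $\delta\le\delta_*$, then $B(\delta)\le A(\delta)$, and we combine (i) with \eqref{Bahadur}. If $\delta>\delta_*$, then $A(\delta)<B(\delta)$, and (ii) excludes such an estimator.
\end{proof}

\begin{proof}[Proof of Theorem \ref{absolute}]
We use Lemma \ref{construction} with $D(\theta)=\{t:|t-\theta|\le\epsilon\}$ and $\beta(\theta)=b(\epsilon,\theta)$, and then \eqref{Bahadur}. Only (b) needs proof. For the strip, it follows from Proposition \ref{cover} with $\delta=\epsilon/\sigma_1$.

For the half-plane, we may assume by scaling that $\epsilon=1$. We must show that
\[ S:=\{\theta:\sigma\ge1/4,\ K(Q|P_\theta)<b(1,\theta)\} \]
lies in a closed disc of radius one. Assume that $S$ is nonempty. The function $t\mapsto K(Q|P_t)$ is then finite and continuous, and its sublevel sets are compact by Proposition \ref{cover}. So it has a minimizer $t$, and $m_1(Q,t)=0$ by \eqref{series}. After a translation, $t=iy$.

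\emph{Step 1: an algebraic region containing $S$.} Let $\theta\in S$, $w=h(\theta,t)$ and $\rho=|w|$. Put $d_k:=\sum_{j=0}^k(-1)^j/j!$, so that $d_0=1$, $d_1=0$, and $0<d_k\le1/2$ for $k\ge2$. By \eqref{DV} with $\phi=-2\re(\overline wh(\cdot,t))$ and Parseval's identity,
\[ e^{-K(Q|P_\theta)}\le(1-\rho^2)\int\left|\frac{e^{-\rho z}}{1-\rho z}\right|^2U(dz)=(1-\rho^2)\sum_{k\ge0}d_k^2\rho^{2k}\le1-\rho^2+\frac{\rho^4}4 . \]
Put $N:=1+4\sigma(\sigma+0.7)\ge1.95$. By \eqref{b},
\[ \rho^2-\frac{\rho^4}4<\frac1{(2\sigma+1)^2}=\frac1{N+1.2\sigma}\le\frac1N-\frac1{4N^2}. \]
The last inequality is equivalent to $(4.8\sigma-1)N\ge1.2\sigma$, which holds because $4.8\sigma-1\ge0.8\sigma$. Hence $\rho^2<1/N$. By \eqref{KL}, this means that
\[ \mu^2<F(\sigma):=\frac y{\sigma+0.7}-(\sigma-y)^2 . \]

\emph{Step 2: the center of the disc.} For every real $c$, the function $F_c(\sigma):=F(\sigma)+(\sigma-c)^2$ is convex, and $|\theta-ic|^2<F_c(\sigma)$ on $S$. It suffices to find $c$ and an interval containing $\{\sigma\ge1/4:F(\sigma)>0\}$ such that $F_c\le1$ at both endpoints.

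Suppose first that $F(1/4)\ge0$. Solving this quadratic inequality gives $y<1.52$. Take $c=y-0.27$ and the interval $[1/4,c+1]$. For $\sigma\ge c+1$,
\[ F(\sigma)\le\frac y{y+1.43}-0.73^2<0, \]
and in particular $F_c(c+1)<1$. Also $F_c(1/4)=(20/19-0.54)y+0.2079<1$.

Suppose next that $F(1/4)<0$. Let $\sigma_-<\sigma_+$ be the smallest and largest zeros of $F$ in $(1/4,\infty)$. Their midpoint serves as $c$ if $\sigma_+-\sigma_-\le2$. Assume that $\sigma_+-\sigma_->2$, and put
\[ s_\pm:=\sqrt{\sigma_\pm+0.7},\qquad\tau:=\frac{s_+-s_-}{s_++s_-},\qquad v:=\frac{\sqrt y}{s_-}. \]
Since $|\sigma_\pm-y|=\sqrt y/s_\pm$, we have $2<v(1+s_-/s_+)$, that is, $v>1+\tau$. The inequality $y\le\sigma_-+v$ reads $s_-^2(v^2-1)-v+0.7\le0$. Its left side increases in $v\ge1$, because $s_-^2>0.95$. Hence
\[ s_-^2\,\tau(2+\tau)<\tau+0.3 . \]
With $s_-^2>0.95$, this gives $\tau<0.27$. On the other hand, $2<s_+^2-s_-^2=4s_-^2\tau/(1-\tau)^2$. So $(1-\tau)^2(2+\tau)/2<\tau+0.3$, which gives $\tau>0.28$. This contradiction proves (b).
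\end{proof}

\subsection{Proof of the assertion in Section 5}

\begin{proof}[Proof of Theorem \ref{circular}]
(i) Transfer the sample to the line by the inverse of $h(\cdot,i)$. The sets $D(\theta)=\{t:\rho(\theta,t)\le s\}$ are Euclidean discs. Apply Lemma \ref{construction} to them, with $\Theta=\HH$ and $\beta=A^{\rm cc}(s)$. Condition (a) holds since $A^{\rm cc}(s)<-\log(1-s^2)$, and (b) holds by Proposition \ref{cover}. Put $W_n:=h(T_n,i)$ if $T_n\in\HH$, and $W_n:=0$ otherwise. The bound follows from the M\"obius invariance of the pseudo-hyperbolic distance.

Let $s<s'<1$. As in \eqref{twopoint}, there is $R$ with $K(R|P^{\rm cc}_{\pm s'})=A^{\rm cc}(s')$. The closed pseudo-hyperbolic discs of radius $s$ about $\pm s'$ are disjoint. By Lemma \ref{change}, at one of these two parameters the upper limit in (i) is at least $-A^{\rm cc}(s')$, for any estimator. Let $s'\downarrow s$.

(ii) For $\epsilon<s'<1$, the closed Euclidean discs of radius $\epsilon$ about $\pm s'$ are disjoint, so the same argument applies. By \eqref{KL},
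\[ K(P_{w'}^{\rm cc}|P_w^{\rm cc})=\log\left(1+\frac{|w-w'|^2}{(1-|w|^2)(1-|w'|^2)}\right). \]
Hence $\widetilde b(\epsilon,\pm s')\ge-\log(1-\epsilon^2)$, which exceeds $A^{\rm cc}(s')$ when $s'$ is close to $\epsilon$.
\end{proof}

\appendix
\section{Numerical value of the threshold}

The table compares the two rates in Theorem \ref{main}, to three decimal places.
\[
\begin{array}{c|c|c|c|c}
\delta&1&10&113&114\\ \hline
e^{A(\delta)}&1.198&4.266&29.034&29.248\\
e^{B(\delta)}&1.125&3.273&29.002&29.252
\end{array}
\]
The geometric and arithmetic iterates bound the $\AGM$ from below and above. Four steps give
\[ e^{A(113)}>29.033>\frac{115^2}{456}=e^{B(113)},\qquad e^{A(114)}<29.249<\frac{116^2}{460}=e^{B(114)} . \]
By Lemma \ref{threshold}, $113<\delta_*<114$. Linear interpolation gives $\delta_*\approx113.9$.

\end{document}
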